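\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Sard Theorem for DC Programs: Rectifiability and Generic Nondegeneracy of Critical Points}
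\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the critical points of difference-of-convex programs without smoothness or semialgebraicity assumptions. For arbitrary proper closed convex functions $g,h$ on $\R^n$, we prove that the graph of $\partial g-\partial h$ is rectifiable: up to a set of zero $n$-dimensional measure, it is covered by countably many $n$-dimensional $C^1$ manifolds. Earlier work bounded the size of this graph. For finite-valued $g,h$, we also prove a Sard theorem. For almost every linear tilt, every critical point satisfies strict complementarity and has nonzero topological index on an active manifold. In particular, for such tilts, a critical point at which $g$ and $h$ are differentiable persists under small convex perturbations of the data. As a geometric consequence, the directions of the segments in the boundary of a convex body in $\R^N$, $N\ge3$, form an $(N-2)$-rectifiable set. This sharpens the Ewald--Larman--Rogers theorem. The proof combines an affine-invariant cell decomposition with a polynomial that replaces the Hessian determinant.
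\end{abstract}

\noindent\textbf{Keywords:} DC programming, critical points, Sard theorem, rectifiability, Monge--Amp\`ere measure, directional stationarity

\medskip
\noindent\textbf{MSC2020 subject classifications.} 90C26, 90C31, 49J52, 28A75, 52A20

\section{Introduction}

\subsection{Motivation and contributions}

A difference-of-convex (DC) program with a linear cost term minimizes
\begin{equation}\label{eq:problem}
F_v(x):=g(x)-h(x)-\ip{v}{x},\qquad x\in\R^n,
\end{equation}
with $g,h$ convex. We call $v$ the \emph{tilt}. The DC algorithm (DCA) \cite{PL} looks for a critical point, that is, a solution of $v\in\partial g(x)-\partial h(x)$. The critical points for all tilts form the \emph{criticality graph}
\begin{equation}\label{eq:graph}
\cG:=\{(x,v):\ v\in\partial g(x)-\partial h(x)\}\subset\R^{2n}.
\end{equation}

Criticality is a weak certificate, and several methods strengthen it to directional stationarity \cite{PRA,FY,LHP}. Our starting point is Niu's RA-DCA \cite{Niu}. There $g$ is smooth and $h$ is a finite maximum of smooth functions, and spurious critical points arise from averaging over tied pieces. This suggests a structural question. Once ties are accounted for, are the critical points of a typical DC program well behaved? Or can two general convex functions create further degeneracies that no tilt removes?

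The answer is known for special classes. If $\nabla g$ is locally Lipschitz, Minty's parametrization \cite{Minty} makes $\cG$ a Lipschitz manifold, and Sard's theorem for Lipschitz maps applies. For semialgebraic data, Drusvyatskiy, Ioffe, and Lewis \cite{DIL} obtain smooth branches of critical points and strict complementarity for generic perturbations. Some structure is necessary, since every continuous function on the line is the derivative of a $C^1$ function.

For general finite-valued $g,h$, the strongest results known to us are of two kinds. The first concerns size. Ewald, Larman, and Rogers \cite{ELR} proved that the directions of boundary segments of a convex body in $\R^N$ have $\sigma$-finite $(N-2)$-dimensional measure. Pavlica and Zaj\'i\v{c}ek \cite{PZ} related these directions to tangent hyperplanes of DC functions. Fu, Pokorn\'y, and Rataj \cite{FPR} then proved that DC subdifferential graphs have locally finite $n$-dimensional Minkowski content. The second kind concerns signed counts: Pokorn\'y and Rataj \cite{PR} showed that every DC function has a differential cycle in the sense of Fu \cite{Fu}.

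Neither result shows that $\cG$ is made of manifolds. The cycle does not see points at which orientations cancel. A size bound allows sets such as the four-corner Cantor set, which has finite length and projects onto an interval but meets every $C^1$ curve in zero length. To our knowledge, rectifiability of $\cG$ has remained open for $n\ge2$. The same holds for segment directions when $N\ge4$; the case $N=3$ goes back to McMinn \cite{McMinn}.

We prove rectifiability in every dimension, for all proper closed convex $g,h$ (Theorem \ref{thm:rect}). For finite-valued $g,h$, we prove the corresponding Sard theorem (Theorem \ref{thm:sard}). It gives one precise answer to the question above: for almost every tilt, a critical point can be removed by arbitrarily small convex perturbations only if $g$ or $h$ is nondifferentiable there.

The new step is the treatment of degenerate points. We add $t$ times a convex function that dominates both components. The Hessian determinant becomes a monic polynomial in $t$, so at a degenerate point it is small but has a definite sign for small $t>0$. An isoperimetric argument then shows that almost all such points nearly repeat a gradient value taken on a thin shell around them. Thin shells carry little of $\cG$.

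\subsection{Model classes and applications}

\emph{Two nonsmooth components.}
Theorem \ref{thm:rect} allows infinite maxima, expectations of nonsmooth losses, and convex value functions in both components. Convex constraints may be included through an indicator function in $g$. For finite-valued data, $\cG$ contains the graph of the Clarke subdifferential of $g-h$, which is therefore rectifiable as well.

\emph{Sum-of-max models.}
The convergence theorem of \cite{Niu} assumes that numerical active sets capture every piece active at a limit. For differentiable convex data and almost every tilt, we show that bounded vertex iterations reach directional stationarity without this assumption. This application needs only the size estimate and the reduction in Section \ref{sec:cells}.

\emph{DC constraints and convex bodies.}
The unit normals to a level set of a finite-valued DC function form a rectifiable bundle. The directions of boundary segments of a convex body are rectifiable too. Both statements use the full rectifiability theorem.

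\subsection{Organization}

Section \ref{sec:problem} defines the index and states the main theorems. Section \ref{sec:cells} reduces them to points of differentiability and constructs the cells. Section \ref{sec:analysis} treats regular and degenerate points and completes the proofs. Section \ref{sec:applications} gives the applications, and Section \ref{sec:conclusion} concludes.

\section{Problem class and nondegeneracy}\label{sec:problem}

We write $|Y|$ for Lebesgue measure, $\cH^n$ for Hausdorff measure, and $B$ for the closed unit ball. Hausdorff content $\cH^n_\infty$ has the same null sets as $\cH^n$. A set is \emph{$n$-rectifiable} if, up to an $\cH^n$-null set, it is covered by countably many Lipschitz images of subsets of $\R^n$. One may equivalently use $n$-dimensional $C^1$ submanifolds \cite[3.2.29]{Federer}.

Let $\Crit(v)=\{x:(x,v)\in\cG\}$. For finite-valued $g,h$, let $L(x)$ be the linear space parallel to $\partial g(x)+\partial h(x)$, and put $k(x)=\dim L(x)$. This space is also parallel to $\partial g(x)-\partial h(x)$. Thus $k(x)=0$ exactly when both components are differentiable at $x$.

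Suppose that $g,h$ are finite-valued and that $x$ is the only point of $\Crit(v)$ in a closed ball $B'$ centered at $x$. Let smooth convex functions $g_j,h_j$ converge pointwise to $g,h$. Limits of their gradients are subgradients \cite[Theorem 24.5]{Rock}, so $\nabla g_j-\nabla h_j\ne v$ on $\partial B'$ for large $j$. The same is true uniformly for convex combinations of two such approximations. By homotopy invariance, the Brouwer degree
\[
\ind(x,v):=\deg(\nabla g_j-\nabla h_j,B',v)\qquad(j\text{ large})
\]
does not depend on the approximation. For smooth data with a nonsingular Hessian, it is the sign of the Hessian determinant.

\begin{lemma}[Persistence]\label{lem:persist}
Suppose $\ind(x,v)\ne0$. If finite convex functions $g_j,h_j$ converge pointwise to $g,h$ and $v_j\to v$, then there are $x_j\to x$ with $v_j\in\partial g_j(x_j)-\partial h_j(x_j)$ for large $j$.
\end{lemma}

\begin{proof}
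Absorb the change of tilt into $g_j$. For large $j$, every sufficiently fine mollification of $(g_j,h_j)$ has degree $\ind(x,v)$ on $B'$; otherwise a diagonal sequence contradicts the definition. Each such mollification has a critical point in $B'$. A limit of these points is critical for $(g_j,h_j)$. The ball $B'$ can be arbitrarily small.
\end{proof}

\begin{example}[A removable critical point]\label{ex:tie}
Let $g(x)=h(x)=|x|$ on $\R$. For $0<|v|<2$, the origin is critical although $F_v(x)=-vx$. Its index is zero. Hence ties can produce removable critical points for an open set of tilts.
\end{example}

\begin{example}[The sum does not control the difference]
Let $g(x)=\frac12(ax_1+x_2)^2$ and $h(x)=\frac12(ax_1-x_2)^2$. At $x=(0,1)$, the sum of the gradients is $(0,2)$ and their difference is $(2a,0)$. Both vanish at the origin. Thus the Minty parameter $x+\nabla g+\nabla h$ gives no uniform Lipschitz bound for $\nabla g-\nabla h$.
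\end{example}

\begin{theorem}[Rectifiability]\label{thm:rect}
For any proper closed convex functions $g,h$ on $\R^n$, the graph $\cG$ is $n$-rectifiable.
\end{theorem}

\begin{theorem}[Sard theorem]\label{thm:sard}
Let $g,h:\R^n\to\R$ be convex. There are countably many $C^1$ maps $\xi_j$ from open subsets of $\R^n$ to $\R^n$ with the following property. For almost every $v$, the set $\Crit(v)$ is locally finite, and every $x\in\Crit(v)$ satisfies:
\begin{enumerate}
\item[(a)] For some $j$, $x=\xi_j(v)$ and the set $\{u:\xi_j(u)\in\Crit(u)\}$ has density one at $v$.
\item[(b)] The tilt $v$ lies in the relative interior of $\partial g(x)-\partial h(x)$.
\item[(c)] If $k(x)=0$, then $\ind(x,v)\ne0$. If $0<k(x)<n$, then after a permutation of coordinates $x=(x',\kappa(x'))$, where $\kappa$ has DC components, is differentiable at $x'$, and its graph has normal space $L(x)$ at $x$. For a suitable DC decomposition of $F_v(\cdot,\kappa(\cdot))$, the point $x'$ is an isolated critical point of nonzero index.
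\end{enumerate}
\end{theorem}

We call the graph of $\kappa$ an active manifold. When $k(x)=n$ it is a single point, whose index is one by convention. Example \ref{ex:tie} shows that the restriction to this manifold is necessary.

Local finiteness already follows from the size estimate behind \cite{FPR}. Part (b) extends a theorem of Drusvyatskiy and Lewis \cite{DL} for convex functions and needs only a localized form of that estimate. The main new assertions are Theorem \ref{thm:rect} and parts (a) and (c).

\section{Reduction and cell decomposition}\label{sec:cells}

\subsection{Active manifolds}

A \emph{reduced family} on $\R^d$, $d\ge1$, with $k\ge0$ parameters is
\begin{equation}\label{eq:family}
\Psi_s=\sum_{\ell=1}^q c_\ell(s)\varphi_\ell,\qquad s\in\R^k,
\end{equation}
where the $\varphi_\ell$ are convex and Lipschitz and the $c_\ell$ are affine. Let $D$ be the Borel set on which all $\varphi_\ell$ are differentiable. Their gradients are continuous relative to $D$. The next lemma uses Zaj\'i\v{c}ek's covering of singular sets by DC surfaces \cite{Zaj}.

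\begin{lemma}[Reduction]\label{lem:reduce}
Let $g,h$ be convex and Lipschitz on $\R^n$. Only countably many points have $k(x)=n$. The other points are covered by countably many charts. A chart consists of a coordinate splitting $\R^n=\R^d\times\R^k$, a Lipschitz map $\kappa:\R^d\to\R^k$ with DC components, and a reduced family satisfying
\[
\Psi_s(x')=(g-h)(x',\kappa(x'))-\ip{s}{\kappa(x')}.
\]
Each $x$ with $k(x)<n$ has a chart with $k=k(x)$ in which $x=(x',\kappa(x'))$, $x'\in D$, the graph of $\kappa$ is differentiable at $x$ with normal space $L(x)$, and
\begin{equation}\label{eq:chart}
v'=\nabla\Psi_{v''}(x')\quad\text{for all }v=(v',v'')\in\partial g(x)-\partial h(x).
\end{equation}
\end{lemma}

\begin{proof}
The sets $\partial(g+h)(x)$ have disjoint interiors, which proves the first assertion. For $k(x)=0$, use $\Psi=g-h$.

Let $0<k=k(x)<n$ and $W=\partial(g+h)(x)$. Split the coordinates so that $w\mapsto w''$ is bijective from $L(x)$ to $\R^k$. The projection of $W$ contains points $a_0$ and $a_l=a_0+\sigma e_l$, $1\le l\le k$, with $a_0$ and $\sigma>0$ rational. Let $w_l$ be the unique point of $W$ above $a_l$, and define
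\[
\phi_l(\xi')=\inf_{\xi''}\{(g+h)(\xi',\xi'')-\ip{a_l}{\xi''}\},\qquad
\kappa_l=(\phi_0-\phi_l)/\sigma .
\]
The subgradient inequality for $w_l$ shows that $\phi_l$ is finite and that its infimum at $x'$ is attained at $x''$. It is convex and Lipschitz, and
\[
\partial\phi_l(x')=\{w':(w',a_l)\in W\}=\{w_l'\}.
\]
Therefore $\kappa(x')=x''$. The vectors $(-\nabla\kappa_l(x'),e_l)=(w_l-w_0)/\sigma$ span both $L(x)$ and the normal space of the graph.

Let $L_0$ be a common Lipschitz constant of $g,h$, and put
\[
\tilde g=g(\cdot,\kappa(\cdot))+\frac{kL_0}{\sigma}\sum_{l=0}^k\phi_l .
\]
Define $\tilde h$ in the same way. Replacing $g$ by any affine minorant gives an affine function plus a nonnegative combination of the $\phi_l$. Taking the supremum shows that $\tilde g$ is convex, and likewise $\tilde h$.

Tangent vectors to the graph are orthogonal to $\partial g(x)-\partial g(x)\subset L(x)$. Hence $g(\cdot,\kappa(\cdot))$ is differentiable at $x'$, with gradient $y'+D\kappa(x')^\top y''$ for any $y\in\partial g(x)$. The same holds for $h$. Thus $\Psi_s=\tilde g-\tilde h-\ip{s}{\kappa}$ is a reduced family with $x'\in D$, and \eqref{eq:chart} follows. The construction depends only on the splitting, $a_0$, and $\sigma$.
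\end{proof}

\subsection{Affine-invariant cells}

Write
\[
\partial_\delta f(x)=\{w:\ f(y)\ge f(x)+\ip{w}{y-x}-\delta\ \text{ for all }y\}.
\]
The following lemma is a functional form of the economic cap covering \cite{ELR,BL}. We include a proof because we need bounded overlap and the volume bound for the same cells.

\begin{lemma}[Cells]\label{lem:cells}
Let $f:\R^d\to\R$ with $f-\frac12\norm{\cdot}^2$ convex, let $K$ be compact, and let $\eps>0$. There are finitely many $x_i\in K$ and symmetric matrices $0\prec A_i\preceq\eps\,\mathrm{Id}$ for which
\[
E_i(\rho):=x_i+\rho A_iB,\qquad R_i:=\eps^2A_i^{-1}B\supset\eps B
\]
have the following properties, with $C_d$ depending only on $d$.
\begin{enumerate}
\item[(a)] The $E_i(1)$ cover $K$, and no point lies in more than $C_d$ of the $E_i(3)$.
\item[(b)] If $\varphi$ and $f-\varphi$ are convex, then $\partial\varphi(x)-\partial\varphi(x_i)\subset R_i$ for $x\in E_i(3)$.
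\item[(c)] $\sum_i|R_i|\le C_d\,|\partial_{\eps^2}f(K)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=\eps^2$ and
\[
M(x)=\{a:\ f(x+a)+f(x-a)-2f(x)\le\delta\}.
\]
This is a symmetric convex body contained in $\eps B$. For $w\in\partial f(x)$, the gap $e(y)=f(y)-f(x)-\ip{w}{y-x}$ lies in $[0,\delta]$ on $x+M(x)$. If $y\in x+\frac12M(x)$, the second difference at $y$ is therefore at most $2\delta$ on $\frac12M(x)$. By convexity, $M(x)\subset4M(y)$. Applying this twice gives
\begin{equation}\label{eq:slow}
y\in x+\tfrac18M(x)\quad\Longrightarrow\quad\tfrac14M(x)\subset M(y)\subset4M(x).
\end{equation}

Let $\gamma=1/(408\sqrt d)$. Choose a maximal family $x_i\in K$ for which the sets $x_i+\gamma M_i$ are disjoint, where $M_i=M(x_i)$. It is finite because the $M(x)$, $x\in K$, contain a common ball. By John's theorem, choose $A_i$ with
\[
A_iB\subset\tfrac1{24}M_i\subset\sqrt d\,A_iB .
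\]
For $x\in K$, the set $x+\gamma M(x)$ meets some $x_i+\gamma M_i$. Then \eqref{eq:slow} gives $M(x)\subset16M_i$, so $x\in x_i+17\gamma M_i\subset E_i(1)$. If $y\in E_i(3)$, then \eqref{eq:slow} shows that $x_i+\gamma M_i$ lies in $y+M(y)$ and has volume at least $(\gamma/4)^d|M(y)|$. Disjointness proves (a).

Second differences of $\varphi$ are bounded by those of $f$. Its gap at $x_i$ for a subgradient $y_i$ therefore also lies in $[0,\delta]$ on $x_i+M_i$. For $x\in E_i(3)$, $y\in\partial\varphi(x)$, and $a\in A_iB$, the subgradient inequality gives $\ip{y-y_i}{a}\le\delta$. This is (b).

For (c), let $W=\partial_\delta f(x_i)$, and let $e$ be the gap at $x_i$ for $w\in\partial f(x_i)$. The support function of $W-w$ is
\[
a\mapsto\inf_{\rho>0}\frac{e(x_i+\rho a)+\delta}{\rho};
\]
see \cite[Section 23]{Rock}. For $a\in\partial M_i$ it is at least $e(x_i+a)$, as one checks separately for $\rho\le1$ and $\rho\ge1$. Adding the bounds for $a$ and $-a$ gives $W-W\supset\delta M_i^\circ$, where $M_i^\circ$ is the polar body. If $b_i$ is the centroid of $W$, then $W-W\subset(d+1)(W-b_i)$. With $\tau=1/(2d+2)$, we obtain
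\[
W\supset b_i+2\tau\delta M_i^\circ .
\]
The set $W_i=b_i+\tau\delta M_i^\circ$ lies in $\partial_\delta f(K)$ and satisfies $|R_i|\le C_d|W_i|$.

It remains to bound the overlap of the $W_i$. Let $u\in W_i$ and $\psi=f-\ip{u}{\cdot}$. Since $u+\tau\delta M_i^\circ\subset W$,
\[
\psi(y)\ge\psi(x_i)-\delta+\tau\delta\norm{y-x_i}_{M_i},
\]
where $\norm{\cdot}_{M_i}$ has unit ball $M_i$. In particular, $\psi(x_i)\le\min\psi+\delta$. Together with the definition of $M_i$, these inequalities give
\[
x_i+M_i\subset\{\psi\le\min\psi+3\delta\}\subset x_i+(4/\tau)M_i .
\]
The middle set depends only on $u$. For each $i$ with $u\in W_i$, the set $x_i+\gamma M_i$ fills at least the fraction $(\gamma\tau/4)^d$ of it. These sets are disjoint, which proves (c).
\end{proof}

\subsection{A localized size estimate}

Fix a reduced family, put $n=d+k$, and restrict $s$ to a compact cube $I$. For $k=0$, regard $I$ as a point of mass one. Define
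\[
f=\tfrac12\norm{\cdot}^2+\sum_\ell\varphi_\ell,\qquad
\mu(Y)=|\partial f(Y)|,\qquad \lambda=\mu\otimes ds .
\]
Here $\mu$ is the Monge--Amp\`ere measure of $f$. It is a Radon measure and is weakly continuous under locally uniform convergence of convex functions \cite[Chapter 2]{Figalli}.

Let $Z$ be the closed set of $z=(x,y_1,\dots,y_q)$ with $y_\ell\in\partial\varphi_\ell(x)$. For $t\in\R$ and a symmetric matrix $S$, put
\begin{equation}\label{eq:V}
V_t(z,s)=\sum_\ell c_\ell(s)y_\ell+t\Bigl(x+\sum_\ell y_\ell\Bigr)+Sx .
\end{equation}
These are the critical tilts at $x$ of $\Psi_s+tf+\frac12\ip{Sx}{x}$, when the $\varphi_\ell$ are grouped by the signs of their coefficients. Critical points and indices of this function refer to that decomposition. Over $D$, the point $z$ is determined by $x$, and we identify the two. For $\Omega\subset\R^d\times I$, let
\[
\Gamma(\Omega)=\{(x,V_t(z,s),s):\ z\in Z,\ (x,s)\in\Omega\},
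\]
and let $\Phi(\Omega)$ be its projection on the variables $(v,s)$.

\begin{lemma}[Size estimate]\label{lem:size}
For fixed $t,S$, there is a constant $C$ such that $\cH^n(\Gamma(\Omega))\le C\lambda(\Omega)$ for every Borel set $\Omega$. Moreover, for almost every $(v,s)$, the fiber
\[
X(v,s)=\{x:\ (x,v,s)\in\Gamma(\R^d\times I)\}
\]
is locally finite.
\end{lemma}

\begin{proof}
First let $\Omega$ be compact. Divide $I$ into closed cubes $Q$ of side $\eps$, and apply Lemma \ref{lem:cells} to $K_Q=\{x:(x,s)\in\Omega\text{ for some }s\in Q\}$. The map $V_t$ is uniformly Lipschitz in $s$. By property (b), the graph over $E_i(1)\times Q$ lies in a translate of $\eps B\times CR_i\times Q$. Since $R_i\supset\eps B$, it is covered by $C\eps^{-d}|R_i|$ balls of radius $\eps$.

By (c), the total number of balls, multiplied by $\eps^n$, is at most a constant times the volume of
\[
\{(w,s):\ w\in\partial_{\eps^2}f(x),\ \norm{s-s'}_\infty\le\eps\ \text{ for some }(x,s')\in\Omega\}.
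\]
As $\eps\downarrow0$, these compact sets decrease to $\{(w,s):w\in\partial f(x),\ (x,s)\in\Omega\}$, which has volume $\lambda(\Omega)$. This proves the compact case.

In particular, $\cH^n$ is a Radon measure on the closed graph. Inner regularity, applied to compact subsets of $\Gamma(\Omega)$ and their projections, gives the Borel case. Finally, the integral of the number of points in the fibers of an orthogonal projection to $\R^n$ is at most $\cH^n$ of the projected set \cite[2.10.11]{Federer}. Apply this to bounded parts of the graph.
\end{proof}

\begin{corollary}[Thin sections]\label{cor:thin}
Let $g,h$ be finite convex functions, and let $\cT\subset\cG$ be Borel. Suppose its section $\cT_x$ is empty when $k(x)=0$ and is $\cH^{k(x)}$-null otherwise. Then $\cH^n(\cT)=0$.
\end{corollary}

\begin{proof}
The assertion is local, so we may assume that $g,h$ are Lipschitz. The countably many points with $k(x)=n$ contribute a null set. In a chart of Lemma \ref{lem:reduce} with $k\ge1$, consider the pairs $(x',s)\in D\times I$ representing points of $\cT$ with $k(x)=k$. For each $x'$, the corresponding values of $s$ are Lebesgue-null. By Fubini's theorem these pairs are $\lambda$-null. Apply Lemma \ref{lem:size} with $t=0$, $S=0$, and use that $\kappa$ is Lipschitz.
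\end{proof}

\section{Nondegeneracy analysis}\label{sec:analysis}

\subsection{The Jacobian polynomial}

Let $\varphi_\ell^j$ be symmetric mollifications of $\varphi_\ell$ with radii tending to zero. Put
\begin{gather*}
f^j=\tfrac12\norm{\cdot}^2+\sum_\ell\varphi_\ell^j,\qquad
z_j(x)=(x,\nabla\varphi_1^j(x),\dots,\nabla\varphi_q^j(x)),\\
H_j=\nabla^2f^j,\qquad
J_j=\sum_\ell c_\ell(s)\nabla^2\varphi_\ell^j+tH_j+S .
\end{gather*}
Thus $J_j$ is the derivative of $x\mapsto V_t(z_j(x),s)$. We write $\adj$ for the adjugate.

\begin{lemma}[Jacobian polynomial]\label{lem:poly}
There is a Radon measure $\fm$ on $Z$ with $x$-marginal $\mu$ such that, along a subsequence, the images under $z_j$ of
\[
\det J_j\,dx,\qquad\adj J_j\,dx,\qquad\adj H_j\,dx
\]
converge weakly to $p\,\fm$, $N\fm$, and $P\fm$, respectively, for all $s,t,S$. The densities can be chosen so that, at every $z$:
\begin{enumerate}
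\item[(a)] $p(z;s,t,S)$ is a polynomial in $(s,t,S)$ with uniformly bounded Borel coefficients, and is monic of degree $d$ in $t$;
\item[(b)] $N=\nabla_Sp$ and $0\preceq P(z)\preceq\mathrm{Id}$;
\item[(c)] for fixed $S$ and all $s\in I$, each coefficient $N_l$ of $t\mapsto N$ satisfies $-CP\preceq N_l\preceq CP$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measures $\det H_j\,dx$ converge weakly to $\mu$, and the gradients $\nabla\varphi_\ell^j$ are bounded. The image measures therefore have a subsequential limit $\fm$ with marginal $\mu$. It is supported on $Z$ because limits of gradients are subgradients.

With $\Lambda=\max_\ell|c_\ell(s)|+|t|+\norm S$, the matrix $H_j^{-1/2}J_jH_j^{-1/2}$ has norm at most $\Lambda$. Since $H_j\succeq\mathrm{Id}$, it follows that
\begin{equation}\label{eq:minors}
|\det J_j|\le\Lambda^d\det H_j,\qquad
\pm\adj J_j\preceq\Lambda^{d-1}\adj H_j,\qquad
0\preceq\adj H_j\preceq(\det H_j)\,\mathrm{Id}.
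\end{equation}
Hence the polynomials $\det J_j/\det H_j$ have uniformly bounded coefficients. They are monic in $t$, and $\adj J_j=\nabla_S\det J_j$. Pass to a subsequence for each coefficient and for $\adj H_j/\det H_j$. The limiting measures have bounded densities with respect to $\fm$.

The inequalities \eqref{eq:minors} pass to the densities almost everywhere, first for rational parameters and then for all parameters by continuity. Interpolation at $d$ values of $t$ gives (c). On the exceptional null set, put $p=t^d$ and $N=P=0$.
\end{proof}

\subsection{Regular points}

Where $p\ne0$, signed counts detect the graph. The next proposition is essentially the information carried by the differential cycle \cite{Fu,PR}. We prove the form we need by the method of functions of bounded variation (BV), due to Jerrard--Soner and Ambrosio--Kirchheim \cite{JS,AK}.

We use three standard facts \cite[Chapters 3 and 5]{AFP}. Bounded sets in BV are precompact in $L^1_{\rm loc}$. A BV function is Lipschitz on each of countably many sets covering almost all of its domain. Finally, the Sobolev and H\"older inequalities give, for compactly supported $u\in BV(\R^d)$ and measurable $W$,
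\begin{equation}\label{eq:sobolev}
\int_W|u|\le C_d|W|^{1/d}\,|Du|(\R^d).
\end{equation}

\begin{proposition}[Regular points]\label{prop:regular}
Fix $t,S$.
\begin{enumerate}
\item[(a)] For $\zeta\in C_c^\infty(\R^d)$, the image of $\zeta p\,(\fm\otimes ds)$ under $(z,s)\mapsto(V_t,s)$ has a BV density $u_\zeta(v,s)$. Its derivative $D_vu_\zeta$ is the image of $N\nabla\zeta\,(\fm\otimes ds)$.
\item[(b)] Let $\Omega\subset D\times I$ be Borel with $p\ne0$ on $\Omega$. Then $\Gamma(\Omega)$ is $n$-rectifiable and
\begin{equation}\label{eq:area}
|\Phi(\Omega)|\le\int_\Omega|p|\,d\lambda .
\end{equation}
For almost every $(v,s)$, each $x$ with $(x,v,s)\in\Gamma(\Omega)$ is isolated in $X(v,s)$ and has nonzero index.
\end{enumerate}
Both assertions also hold with $s$ frozen, with the same $\fm,p,N$ and with $(d,\mu)$ in place of $(n,\lambda)$.
\end{proposition}

\begin{proof}
Freezing $s$ is the case $k=0$ of the following argument. Put $\Phi_j(x,s)=(V_t(z_j(x),s),s)$. By the area formula, the image of $\zeta\det J_j\,dx\,ds$ under $\Phi_j$ has density
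\[
u_{\zeta,j}(v,s)=\sum_{x:\,\Phi_j(x,s)=(v,s)}\zeta(x)\operatorname{sgn}\det J_j .
\]
The rows of the cofactor matrix of $D\Phi_j$ are divergence-free. Integration by parts shows that $D_vu_{\zeta,j}$ and $D_su_{\zeta,j}$ are the images of
\[
(\adj J_j)\nabla\zeta\,dx\,ds
\quad\text{and}\quad
-(\partial_sV_t)^\top(\adj J_j)\nabla\zeta\,dx\,ds .
\]
By \eqref{eq:minors}, the $u_{\zeta,j}$ are bounded in $BV(\R^d\times\operatorname{int}I)$. Their supports are uniformly bounded. Lemma \ref{lem:poly} now gives (a), with $u_{\zeta,j}\to u_\zeta$ in $L^1$.

Pass to a subsequence that converges almost everywhere. Let $\nu_j(v,s)$ count the solutions of $\Phi_j(x,s)=(v,s)$ in a fixed open ball containing the support of $\zeta$. The integrals of $\nu_j$ are bounded, again by the area formula and \eqref{eq:minors}. For almost every $(v,s)$, we therefore have $\liminf\nu_j<\infty$, the fiber $X(v,s)$ is locally finite, and $(v,s)$ is a regular value of every $\Phi_j$.

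At such a point, the solutions accumulate only on $X(v,s)$. Their signed count near $x\in X(v,s)$ eventually equals the index $\iota(x,v,s)$. Taking the limit along a subsequence with bounded $\nu_j$ gives
\begin{equation}\label{eq:count}
u_\zeta(v,s)=\sum_{x\in X(v,s)}\iota(x,v,s)\zeta(x)\quad\text{almost everywhere}.
\end{equation}
The sum of $|\iota|$ over the ball is at most the integrable function $\liminf\nu_j$. The index is Borel on the set of isolated fiber points, since it can be computed on rational balls.

Multiply \eqref{eq:count} by a test function of $(v,s)$ and integrate. This identifies two signed Radon measures in the variables $(x,v,s)$. Over $D$, the map $(z,s)\mapsto(x,V_t,s)$ is injective. Taking total variations there yields, for every Borel $\Omega_0\subset D\times I$,
\begin{equation}\label{eq:areaformula}
\int_{\Omega_0}|p|\,d\lambda
=\int\sum_{x:\,(x,v,s)\in\Gamma(\Omega_0)}|\iota(x,v,s)|\,dv\,ds .
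\end{equation}

Let $\mathcal N$ be any Borel null set of pairs $(v,s)$ containing those whose fibers are not locally finite. Let $\Omega_0$ consist of the points of $\Omega$ that map into $\mathcal N$ or have index zero. By \eqref{eq:areaformula}, $\lambda(\Omega_0)=0$. Lemma \ref{lem:size} gives $\cH^n(\Gamma(\Omega_0))=0$, and hence $|\Phi(\Omega_0)|=0$. This proves the assertion on indices. As indices are integers, \eqref{eq:areaformula} also gives \eqref{eq:area}.

For each rational ball, choose a smooth $\zeta\ge0$ that is positive exactly on that ball. Enlarge $\mathcal N$ so that, outside it, \eqref{eq:count} holds for all these $\zeta$ and all products $x_l\zeta$. We may also require that each of their densities be Lipschitz on countably many sets covering the complement of $\mathcal N$. For $(x,v,s)\in\Gamma(\Omega\setminus\Omega_0)$, choose a rational ball isolating $x$ in its fiber. Then
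\[
x_l=\frac{u_{x_l\zeta}(v,s)}{u_\zeta(v,s)},\qquad l=1,\dots,d,
\]
with nonzero denominator. Thus countably many Lipschitz graphs over $(v,s)$ cover $\Gamma(\Omega\setminus\Omega_0)$.
\end{proof}

\subsection{Degenerate points}

We now treat the points that signed counts miss. Part (a) of the next proposition gives the Sard theorem, and part (b) gives rectifiability.

\begin{proposition}[Degenerate points]\label{prop:degenerate}
Fix $S$ and an integer $r\ge1$. Let $\Omega\subset D\times I$ be a Borel set on which $t\mapsto p(x;s,t,S)$ has a zero of order exactly $r$ at $t=0$. Form $\Gamma$ and $\Phi$ with $t=0$.
\begin{enumerate}
\item[(a)] We have $|\Phi(\Omega)|=0$.
\item[(b)] If $t\mapsto N(x;s,t,S)$ is also divisible by $t^r$ on $\Omega$, then $\cH^n(\Gamma(\Omega))=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:size}, we may discard $\lambda$-null sets. Using a countable decomposition and inner regularity, assume that $\Omega$ is compact and that the coefficient of $t^r$ has constant sign and is bounded away from zero. We take the sign to be positive; for the negative sign, replace $u$ by $-u$ in Step 4. There are $c,t_0\in(0,1)$ such that
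\begin{equation}\label{eq:sign}
p\ge ct^r\quad\text{on }\Omega,\qquad 0<t\le t_0 .
\end{equation}
Below, constants are independent of $s,t,\eps,\eta$ and of the cells.

\smallskip
\emph{Step 1: a thin shell in each cell.}
Fix $\eta\in(0,1/8)$ and $\eps\in(0,1)$. Apply Lemma \ref{lem:cells} to $f$ and the projection of $\Omega$ on $\R^d$. Choose $w_i\in\partial f(x_i)$. Then
\begin{equation}\label{eq:mass}
\sum_i|R_i|\le C,\qquad
\partial f(E_i(3))\subset w_i+R_i,\qquad
\mu(E_i(3))\le|R_i| .
\end{equation}
Consider the normalized function
\[
\tilde f_i(\xi)=\eps^{-2}\bigl[f(x_i+A_i\xi)-f(x_i)-\ip{w_i}{A_i\xi}\bigr]+\tfrac12\norm\xi^2 .
\]
It is bounded by an absolute constant on $3B$, so $|\partial_{\eta^2}\tilde f_i(2B)|\le C$. Apply Lemma \ref{lem:cells} to $\tilde f_i$ and $2B$ at scale $\eta$. Map the resulting cells $E_j(1)$ by $\xi\mapsto x_i+A_i\xi$, and their dual ellipsoids by $\eps^2A_i^{-1}$. We obtain subcells $E_{ij}$ covering $E_i(2)$, with centers $x_{ij}$, and ellipsoids $R_{ij}$ such that
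\[
E_{ij}\subset x_{ij}+\eta\eps B,\qquad
R_{ij}\supset\eta R_i\supset\eta\eps B,\qquad
\sum_j|R_{ij}|\le C|R_i| .
\]
Choose $z_{ij}\in Z$ over $x_{ij}$ and put $v_{ij}(s)=V_0(z_{ij},s)$. Lemma \ref{lem:cells}(b) gives
\begin{equation}\label{eq:subcell}
V_0(z,s)\in v_{ij}(s)+C_1R_{ij}\quad\text{for all }z\text{ over }E_{ij}.
\end{equation}

In normalized coordinates, each subcell has diameter at most $2\eta$. It meets at most one of the shells
\[
1+4l\eta\le\norm\xi\le1+(4l+1)\eta,\qquad 0\le l<\lfloor1/(4\eta)\rfloor .
\]
Hence one shell $Y_i\subset E_i(2)$ has the following property. If $\mathcal J_i$ indexes the subcells meeting it, then $\sum_{j\in\mathcal J_i}|R_{ij}|\le C\eta|R_i|$. In total,
\begin{equation}\label{eq:shell}
\sum_i\sum_{j\in\mathcal J_i}|R_{ij}|\le C\eta .
\end{equation}
Choose a smooth $\zeta_i$ with values in $[0,1]$, equal to one on $E_i(1)$, supported in $E_i(2)$, and with gradient supported in $Y_i$.

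\smallskip
\emph{Step 2: points captured by the shells.}
In case (a), call $(x,s)\in\Omega$ \emph{captured} if
\[
V_0(x,s)\in v_{ij}(s)+(C_1+3)R_{ij}\quad\text{for some }i\text{ and }j\in\mathcal J_i .
\]
In case (b), require also that $\norm{x-x_{ij}}\le2\eta\eps$ for the same pair $(i,j)$. Let $\Omega'$ be the Borel set of uncaptured points. It depends on $\eps$ and $\eta$, but not on $t$.

In case (a), \eqref{eq:shell} gives $|\Phi(\Omega\setminus\Omega')|\le C\eta$. In case (b), the graph points captured by $(i,j)$ are covered by $C|R_{ij}|(\eta\eps)^{-n}$ balls of radius $\eta\eps$. Here we use that $R_{ij}\supset\eta\eps B$ and that $v_{ij}$ is uniformly Lipschitz. Thus $\cH^n_\infty(\Gamma(\Omega\setminus\Omega'))\le C\eta$.

By Lemma \ref{lem:size}, the uncaptured points contribute at most $C\lambda(\Omega')$ in either case. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
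\lambda(\Omega')\to0\quad\text{as }\eps\downarrow0,\text{ for each fixed }\eta .
\end{equation}

\smallskip
\emph{Step 3: a signed count with small variation.}
Fix $s$ and $0<t\le\min\{t_0,\eta\}$. Write $\Omega_s,\Omega'_s$ for the sections, and assume $\Omega_s\neq\emptyset$. An $\fm$-integral over a set of points $x$ means the integral over all $z$ above it. Set $\omega=t^r$ over $\Omega_s$ and $\omega=1$ elsewhere. Lemma \ref{lem:poly} gives
\begin{equation}\label{eq:omega}
|p|\le C\omega,\qquad\text{and in case (b)}\qquad \pm N\preceq C\omega P .
\end{equation}

In case (b), take a smooth partition of unity $\{\theta_\alpha\}$ on $\R^d$. Choose it so that the supports $Q_\alpha$ have diameter at most $\eta\eps$ and bounded overlap, and $\norm{\nabla\theta_\alpha}\le C/(\eta\eps)$. In case (a), use the single function $\theta_\alpha=1$, with $Q_\alpha=\R^d$.

Fix $i$ and $\alpha$. Let $T$ be the union of the sets $v_{ij}(s)+C_1R_{ij}$ over $j\in\mathcal J_i$ with $E_{ij}\cap Q_\alpha\ne\emptyset$. Using distance in the norm with unit ball $R_i$, choose a Lipschitz function $\chi:\R^d\to[0,1]$ such that
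\[
\chi=0\text{ on }tw_i+T+\eta R_i,\qquad
\chi=1\text{ outside }tw_i+T+2\eta R_i,
\]
and $|\ip{b}{\nabla\chi}|\le1/\eta$ for $b\in R_i$. If $T$ is empty, take $\chi=1$. By \eqref{eq:mass} and $t\le\eta$,
\[
V_t-tw_i\in V_0+\eta R_i\quad\text{over }E_i(2).
\]
Together with \eqref{eq:subcell}, the inclusion $\eta R_i\subset R_{ij}$, and the definition of capture, this shows that
\begin{equation}\label{eq:cutoff}
\chi(V_t)=0\text{ over }Y_i\cap Q_\alpha,\qquad
\chi(V_t)=1\text{ over }\Omega'_s\cap E_i(2)\cap Q_\alpha .
\end{equation}

Let $U=u_{\zeta_i\theta_\alpha}$ be the density from Proposition \ref{prop:regular} at these frozen values of $s,t$, and put $u=\chi U$. Then $Du=\chi\,DU+U\nabla\chi\,dv$, where $DU$ is the image of
\[
N(\theta_\alpha\nabla\zeta_i+\zeta_i\nabla\theta_\alpha)\,\fm .
\]
By \eqref{eq:cutoff}, multiplication by $\chi$ removes the term containing $\nabla\zeta_i$. Define
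\[
b_l=\eps^2A_i^{-1}e_l\in R_i,\qquad
\Pi_i^2=\eps^{-2}\sum_{l=1}^d\ip{Pb_l}{b_l}.
\]
In case (b), \eqref{eq:omega} and $P\preceq\mathrm{Id}$ imply
\[
|\ip{b_l}{N\nabla\theta_\alpha}|
\le C\omega\ip{Pb_l}{b_l}^{1/2}\norm{\nabla\theta_\alpha}
\le C\omega\Pi_i/\eta .
\]
In case (a), this term is zero. In both cases, the directional derivatives of $u$ satisfy
\begin{equation}\label{eq:variation}
\sum_l|D_{b_l}u|(\R^d)\le\frac C\eta\int_{E_i(2)\cap Q_\alpha}\omega(1+\Pi_i)\,d\fm .
\end{equation}

We claim that
\begin{equation}\label{eq:Pi}
\int_{E_i(2)}\Pi_i^2\,d\fm\le C|R_i| .
\end{equation}
To see this, let $j$ again index the mollifications, and put $\tilde H_j=\eps^{-2}A_iH_jA_i$. The substitution $x=x_i+A_i\xi$ gives
\[
\int_{E_i(5/2)}\eps^2\tr\bigl(A_i^{-1}(\adj H_j)A_i^{-1}\bigr)\,dx
=\frac{|R_i|}{|B|}\int_{\frac52B}\tr\adj\tilde H_j\,d\xi
\le\frac{|R_i|}{|B|}\int_{\frac52B}\det(\mathrm{Id}+\tilde H_j)\,d\xi .
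\]
The last integral is the volume of the image of the injective map
\[
\xi\mapsto\xi+\eps^{-2}A_i\bigl(\nabla f^j(x_i+A_i\xi)-w_i\bigr).
\]
For large $j$, this image lies in $4B$ by \eqref{eq:mass}. Weak lower semicontinuity on the interior of $E_i(5/2)$ proves \eqref{eq:Pi}.

\smallskip
\emph{Step 4: almost all points are captured.}
Let $W=V_t(\Omega_s\cap E_i(2),s)$, a compact set. By \eqref{eq:sign}, the points of $\Omega_s$ are regular at parameter $t$. Thus \eqref{eq:area}, \eqref{eq:mass}, and \eqref{eq:omega} give $|W|\le Ct^r|R_i|$. Apply \eqref{eq:sobolev} in the basis $b_1,\dots,b_d$ and use \eqref{eq:variation}:
\begin{equation}\label{eq:upper}
\int_W|u|
\le C\Bigl(\frac{|W|}{|R_i|}\Bigr)^{1/d}\sum_l|D_{b_l}u|(\R^d)
\le\frac{Ct^{r/d}}\eta\int_{E_i(2)\cap Q_\alpha}\omega(1+\Pi_i)\,d\fm .
\end{equation}
On the other hand,
\[
\int_Wu=\int\mathbf 1_W(V_t)\,\chi(V_t)\,\zeta_i\theta_\alpha\,p\,d\fm .
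\]
The integrand is nonnegative over $\Omega_s$. By \eqref{eq:sign} and \eqref{eq:cutoff},
\begin{equation}\label{eq:lower}
\int_Wu\ge ct^r\int_{\Omega'_s\cap E_i(1)}\theta_\alpha\,d\mu
-C\int_{E_i(2)\setminus\Omega_s}\theta_\alpha\,d\mu .
\end{equation}

Sum \eqref{eq:upper} and \eqref{eq:lower} over all $\alpha$ and over those $i$ for which $E_i(1)$ meets $\Omega_s$. The corresponding sets $E_i(2)$ lie within distance $3\eps$ of $\Omega_s$. Put
\[
\beta_s(\eps)=\mu\{x:\ 0<\dist(x,\Omega_s)\le3\eps\}.
\]
Bounded overlap, \eqref{eq:mass}, and \eqref{eq:Pi} give
\[
\sum_i\int_{E_i(2)}\omega^2\,d\fm\le C\bigl(t^{2r}+\beta_s(\eps)\bigr),\qquad
\sum_i\int_{E_i(2)}(1+\Pi_i)^2\,d\fm\le C .
\]
The Cauchy--Schwarz inequality therefore yields
\[
ct^r\mu(\Omega'_s)\le C\beta_s(\eps)+\frac{Ct^{r/d}}\eta\bigl(t^r+\beta_s(\eps)^{1/2}\bigr).
\]
Since $\Omega_s$ is compact, $\beta_s(\eps)\to0$ as $\eps\downarrow0$. Hence
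\[
\limsup_{\eps\downarrow0}\mu(\Omega'_s)\le Ct^{r/d}/\eta .
\]
The left side does not depend on $t$, so it is zero. Dominated convergence in $s$ proves \eqref{eq:goal}. Letting $\eta\downarrow0$ in Step 2 completes the proof.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:rect}]
We first show that, for any reduced family, the set
\begin{equation}\label{eq:reducedgraph}
\{(x,\nabla\Psi_s(x),s):\ x\in D,\ s\in I\}
\end{equation}
is $n$-rectifiable. For $(x,s)\in D\times I$, let $r$ be the largest integer such that $t^r$ divides $p(x;s,t,S)$ as a polynomial in both $t$ and $S$. Since $p$ is monic in $t$, we have $0\le r\le d$. There is a rational symmetric $S$ at which the coefficient of $t^r$ is nonzero. Thus $D\times I$ is a countable union of Borel sets $\Omega$ with fixed $r$ and $S$.

If $r=0$, Proposition \ref{prop:regular}(b) at $t=0$ shows that $\Gamma(\Omega)$ is rectifiable. If $r\ge1$, then $N=\nabla_Sp$ is divisible by $t^r$, so $\Gamma(\Omega)$ is null by Proposition \ref{prop:degenerate}(b). The invertible linear map $(x,v,s)\mapsto(x,v-Sx,s)$ carries $\Gamma(\Omega)$ to the corresponding part of \eqref{eq:reducedgraph}. This proves the claim.

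If $g,h$ are Lipschitz, Lemma \ref{lem:reduce} covers $\cG$ by countably many sets $\{x\}\times\R^n$ and countably many Lipschitz images of sets \eqref{eq:reducedgraph}. Hence $\cG$ is rectifiable.

In general, define $g_m(x)=\inf_u\{g(u)+m\norm{x-u}\}$, and define $h_m$ likewise. These functions are finite, convex, and Lipschitz for all large integers $m$. If $y\in\partial g(x)$ and $\norm y\le m$, then $g_m(x)=g(x)$ and $y\in\partial g_m(x)$. The same holds for $h$. Thus $\cG$ is contained in the union of the criticality graphs of the pairs $(g_m,h_m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sard}]
On each ball, $g,h$ agree with Lipschitz convex functions. We may therefore assume that they are Lipschitz. Lemma \ref{lem:size}, applied to $\Psi=g-h$ with $k=0$, $t=0$, and $S=0$, gives local finiteness.

For (a), cover $\cG$ by a null set and countably many $n$-dimensional $C^1$ manifolds. Discard the projection of the null set on the $v$-space. Discard also the critical values of this projection on each manifold; they are null by the area formula. The regular parts of the manifolds are covered by countably many graphs $x=\xi_j(v)$. For each $j$, discard the points of $\{u:\xi_j(u)\in\Crit(u)\}$ that are not density points. This proves (a).

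For (b), apply Corollary \ref{cor:thin} to the Borel set whose sections are the relative boundaries of $\partial g(x)-\partial h(x)$, and project it on the $v$-space.

For (c), use a chart of Lemma \ref{lem:reduce}, with $t=0$ and $S=0$. Its variables $(v',s)$ are exactly the original tilt, and
\[
F_v(x',\kappa(x'))=\Psi_{v''}(x')-\ip{v'}{x'} .
\]
By Proposition \ref{prop:degenerate}(a), applied for $r=1,\dots,d$, the points of $D\times I$ with $p=0$ produce only a null set of tilts. By Proposition \ref{prop:regular}(b), the remaining points are isolated and have nonzero index for almost every tilt. Take the union of the exceptional sets over all charts and an exhausting sequence of cubes $I$. For $k=0$, the chart uses the original decomposition $g-h$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Vertex iterations for sum-of-max models}

A finite sum of finite maxima is itself a finite maximum over aggregate indices. The following statement therefore includes the block models of \cite{Niu}. It does not require enumerating those indices.

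\begin{corollary}[One active vertex suffices generically]
Let $g$ and finitely many functions $\psi_a$ be differentiable and convex on $\R^n$, and let $h=\max_a\psi_a$. For almost every $v$, the following holds. Let $\sigma>0$, let $\eps_j\ge0$ be summable, and suppose that
\[
x^{j+1}=\argmin_x\Bigl\{g(x)-\ip{v+\nabla\psi_{a_j}(x^j)}{x}+\frac\sigma2\norm{x-x^j}^2\Bigr\},
\]
where $a_j$ is any index with $\psi_{a_j}(x^j)\ge h(x^j)-\eps_j$. If the sequence is bounded, it converges to a directionally stationary point of $F_v$.
\end{corollary}

\begin{proof}
The pairs $(x,\nabla g(x)-\nabla\psi_a(x))$ with $a$ active and $k(x)\ge1$ form a Borel subset of $\cG$ with finite sections. By Corollary \ref{cor:thin}, almost every $v$ avoids its projection. Fix such a $v$ for which $\Crit(v)$ is also locally finite.

As in \cite[Lemma 4.2]{Niu}, convexity gives
\[
F_v(x^{j+1})\le F_v(x^j)+\eps_j-\frac\sigma2\norm{x^{j+1}-x^j}^2 .
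\]
The steps of a bounded sequence therefore tend to zero, so its accumulation set is connected. At an accumulation point $\bar x$, pass to a subsequence with constant index $a$. This index is active at $\bar x$, and the subproblem optimality condition gives $v=\nabla g(\bar x)-\nabla\psi_a(\bar x)$. Thus $\bar x$ is critical and $k(\bar x)=0$. It follows that $F_v$ is differentiable at $\bar x$ with zero gradient. A connected subset of a locally finite set is a single point.
\end{proof}

\subsection{Normals to DC level sets}

The next result applies in particular to the normal bundles of the Euclidean DC sublevel sets studied in \cite{PR,FPR}.

\begin{corollary}[Normal bundle]
Let $g,h:\R^n\to\R$ be convex, with $n\ge2$. Then
\[
\{(x,v/\norm v):\ g(x)=h(x),\ 0\ne v\in\partial g(x)-\partial h(x)\}
\]
is $(n-1)$-rectifiable.
\end{corollary}

\begin{proof}
Let $\cG'$ be the criticality graph of $(\max\{g,h\},h)$. Suppose $g(x)=h(x)$ and $v=y-y'$, with $y\in\partial g(x)$ and $y'\in\partial h(x)$. For $\tau\in[0,1]$, the vector $\tau y+(1-\tau)y'$ is a subgradient of $\max\{g,h\}$. Hence $(x,\tau v)\in\cG'$.

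By Theorem \ref{thm:rect} and the coarea theorem \cite[3.2.22]{Federer}, the slice $\cG'\cap\{\norm v=\rho\}$ is $(n-1)$-rectifiable for almost every $\rho>0$. Choose such radii $\rho_j\downarrow0$. After rescaling the second coordinate, these slices cover the stated set.
\end{proof}

\subsection{Segments on convex bodies}

The passage from segments to DC functions is the one used in \cite{PZ}.

\begin{corollary}[Rectifiable Ewald--Larman--Rogers theorem]
Let $K\subset\R^N$ be a convex body, with $N\ge3$. The unit vectors parallel to nondegenerate segments in $\partial K$ form an $(N-2)$-rectifiable set.
\end{corollary}

\begin{proof}
A boundary segment lies in a supporting hyperplane with outer normal $\nu$. After a permutation, its last coordinate is nonconstant. It then contains points $(a,\alpha)$ and $(b,\beta)$ with rational $\alpha<\beta$. Let $K_\alpha,K_\beta\subset\R^{N-1}$ be the corresponding sections of $K$.

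Write $\nu=(\nu',\nu_N)$. Orthogonality to the segment implies $\nu'\ne0$. The points $a$ and $b$ maximize $\ip{\nu'}{\cdot}$ on their sections. After a further signed permutation and a scaling of $\nu$, assume that $\nu'=(x,1)$ with $x\in\R^{N-2}$. Define
\[
g(\xi)=\max_{u\in K_\beta}\ip{(\xi,1)}{u},\qquad
h(\xi)=\max_{u\in K_\alpha}\ip{(\xi,1)}{u}.
\]
Then $b=(y,g(x)-\ip yx)$ for some $y\in\partial g(x)$, and $a$ has the analogous form for $h$. The segment is therefore parallel to
\[
\bigl(v,\ g(x)-h(x)-\ip vx,\ \beta-\alpha\bigr)\quad\text{for some }(x,v)\in\cG .
\]
The normalization of this vector is a locally Lipschitz function of $(x,v)$. Only countably many pairs $(g,h)$ occur, and Theorem \ref{thm:rect} applies to each in dimension $N-2$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Convexity of the two components is enough to make the criticality graph rectifiable. For finite-valued components, it also makes every critical point topologically nondegenerate on an active manifold, after almost every linear tilt. Generically, then, removable critical points occur only where a component is nondifferentiable.

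The conclusions are measure-theoretic. The branches in Theorem \ref{thm:sard} are shown to consist of critical points on sets of density one, not on full neighborhoods, and we do not obtain an error bound or a convergence rate for DCA. We also prove only that the generic index is nonzero. Whether it must equal $\pm1$, as in the smooth theory, is left open.

\end{document}
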